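\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\bs}{\boldsymbol}
\allowdisplaybreaks

\title{\textbf{A sharp chi bound for inference on partially ordered domain means}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Order-constrained estimators of domain means gain precision by pooling domains. The normal limit that has been stated for them fails when pooling occurs, and no finite critical value makes the associated Wald interval uniformly valid. We standardize positive errors by the variance of the pooled domains below the target, and negative errors by the variance of those above it. For independent normal estimates with precision weights, the absolute standardized error is shown to be stochastically smaller than $\chi_{\omega+1}$, where $\omega$ is the width of the partial order. The bound holds for any number of domains, any variances and any ordered means, and it is best possible for each $\omega$. Under a simple order the tail bound is $e^{-t^2/2}$. A bound with larger constants holds for arbitrary correlations and weights. These results give design-based confidence intervals that remain valid at and near ties, and that reduce to the Wald interval when the constraints are strict.
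\end{abstract}

\section{Introduction}

Survey agencies publish means for many small domains, and the order of some of these means is often known in advance. Pay may rise with rank within each occupation, for example, while different occupations need not be comparable. Wu, Meyer and Opsomer (2016) used monotonicity in this way. Oliva, Meyer and Opsomer (2018), hereafter OMO, allowed general linear inequalities $\bs{A\theta}\ge\bs 0$. For partial orders, which include all their numerical examples, the estimator pools neighboring domains. Inference is difficult because the same sample selects the pooled block and estimates its mean.

The main result of OMO, their Theorem 3, concerns the estimation error divided by the standard error of the selected block. It states that this ratio is asymptotically $\mathcal N(B,1)$ if the limiting means satisfy $\bs{A\mu}\ge\bs 0$. Here $B=O(\sqrt{n/N})$ is unspecified, and $B=0$ if $\bs{A\mu}>\bs 0$. In the latter case pooling has vanishing probability, and the result is the central limit theorem for the direct estimator. We show below that the statement fails at ties, already with two domains. The case in which the constraints matter therefore needs a different theorem.

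In later survey work, Xu, Meyer and Opsomer (2021) averaged the variance over the possible poolings, and Liao, Meyer and Xu (2024) treated small and empty domains. We know of no uniform coverage guarantee for these intervals near ties. For normal means, Kelly (1989) proved that isotonic regression under a simple order stochastically reduces the absolute error of each coordinate. Hwang and Peddada (1994) gave related results for other orders. The resulting intervals keep the length of the direct interval. Shorter intervals were proved valid for two groups by Park, Kalbfleisch and Taylor (2014), and for one inequality by Cox (2024). Cai, Low and Xia (2013) built adaptive intervals for a univariate monotone function from local averages. Yang and Barber (2019) gave simultaneous bands for a simple order, with a multiplier that grows with the number of means. The closest work is that of Deng, Han and Zhang (2021), who standardize block estimators by the size of the selected block. Their limit law holds at a fixed regression function and depends on its local smoothness. In more than one dimension it does not concern least squares.

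This paper gives a finite-sample bound for the standardized least squares estimator on an arbitrary partial order. The estimator is unchanged, but each side of the interval receives its own standard error. With independent estimates and precision weights, the selection of the block then costs at most $\omega$ degrees of freedom, where $\omega$ is the width of the order, and this cost is attained in a limit. To our knowledge the bound is new even for a simple order.

Section 2 describes the estimator, the failure of the normal limit and the new variance estimators. Section 3 states the assumptions and results. Section 4 examines the lengths of the intervals, and Section 5 concludes. All theorems are proved in the Appendix.

\section{Constrained estimator for domain means}

\subsection{Notation and preliminaries}

A population of size $N$ is divided into domains $U_1,\dots,U_D$ with means $\overline y_{U_1},\dots,\overline y_{U_D}$. A probability sample $s$ of size $n$ gives the vector $\tilde{\bs y}_s$ of H\'ajek estimators and its linearization covariance estimator $\widehat{\bs\Sigma}$.

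The domains carry a partial order $\preceq$. A \textsl{chain} is a totally ordered subset. The \textsl{width} of a set is the largest number of its members that are pairwise incomparable, and is $0$ for the empty set. A set of width $\omega$ is a union of $\omega$ disjoint chains (Dilworth, 1950). An \textsl{upper set} contains every element above any of its members. We fix a target domain $d$ and write
\[
Q^-=\{i:i\preceq d\},\qquad Q^+=\{i:i\succeq d\},\qquad
\omega^\pm=\text{width of }Q^\pm\setminus\{d\}.
\]
For weights $w_i>0$, let $\bs W=\operatorname{diag}(w_i)$ and $w(S)=\sum_{i\in S}w_i$.

\subsection{The estimator and its Wald statistic}

Given weights $\widehat w_i>0$, the constrained estimator $\tilde{\bs\theta}_s$ solves
\begin{equation}\label{eq:fit}
\min_{\bs\theta}\ \sum_{i=1}^D\widehat w_i(\tilde y_{s_i}-\theta_i)^2
\quad\text{subject to }\theta_i\le\theta_j\text{ whenever }i\preceq j.
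\end{equation}
OMO take $\widehat w_i$ to be the estimated population share of domain $i$. We also allow other choices, such as the precision weights $1/(n\widehat\Sigma_{ii})$. Each fitted value is a max--min of weighted averages of the data (Robertson, Wright and Dykstra, 1988, Ch.~1). The fit is therefore continuous in the data and weights, stays within the range of the data, and is $1$-Lipschitz in the data for the maximum norm.

Consider two domains with $1\prec2=d$, under simple random sampling. Let their sizes, means and variances be equal. With $Z_1,Z_2$ independent standard normal, the Wald statistic of OMO converges in law to
\[
Z_2\,1_{Z_1\le Z_2}+2^{-1/2}(Z_1+Z_2)\,1_{Z_1>Z_2}.
\]
This variable has density $\phi(t)\{\Phi(t)+1/2\}$, which is not $\mathcal N(B,1)$ for any $B$. Each fixed pooling gives a normal statistic, but the selected pooling does not.

A larger critical value does not solve the problem. Unequal domain sizes and a gap of order $n^{-1/2}$ give, after scaling, independent limits $\mathcal N(-\tau,\tau^4)$ and $\mathcal N(0,1)$, with weights $\tau^{-4}$ and $1$. As $\tau\to0$ the domains are pooled with probability tending to $1/2$. On that event the Wald statistic is $-1/\tau+O_p(1)$. Hence the worst-case asymptotic coverage is at most $1/2$ for every finite critical value, even among populations that satisfy the order exactly.

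\subsection{One-sided variance estimation of $\tilde\theta_{s_d}$}

In the last example the first domain gives a precise lower bound for the target, but no upper bound. This suggests splitting the pooled block. Define the \textsl{half-blocks} and their variances by
\begin{equation}\label{eq:half}
H^\pm=\{i\in Q^\pm:\tilde\theta_{s_i}=\tilde\theta_{s_d}\},\qquad
\widehat V^\pm=\frac{1}{\widehat w(H^\pm)^2}\sum_{i,j\in H^\pm}\widehat w_i\widehat w_j\widehat\Sigma_{ij}.
\end{equation}
Both half-blocks contain $d$, and both are read off the fit \eqref{eq:fit}. We study the interval
\begin{equation}\label{eq:ci}
\Big[\tilde\theta_{s_d}-c^-\sqrt{\widehat V^-},\ \ \tilde\theta_{s_d}+c^+\sqrt{\widehat V^+}\Big].
\end{equation}
Population means may violate the order slightly. We measure the violation at $d$ by
\begin{equation}\label{eq:bias}
b^-=\max_{i\in Q^-}(\overline y_{U_i}-\overline y_{U_d}),\qquad
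b^+=\max_{i\in Q^+}(\overline y_{U_d}-\overline y_{U_i}).
\end{equation}
These numbers are nonnegative. They vanish when the population satisfies the order, with or without ties.

\section{Properties of the constrained estimator}

\subsection{Assumptions}

The design-based result concerns a sequence of populations and designs with $n\to\infty$.
\begin{itemize}
\item[A1.] The number of domains and the partial order are fixed.
\item[A2.] $\sqrt n(\tilde{\bs y}_s-\overline{\bs y}_U)\to\mathcal N(\bs0,\bs\Sigma)$ in law and $n\widehat{\bs\Sigma}\to\bs\Sigma$ in probability, with $\bs\Sigma$ positive definite.
\item[A3.] $\widehat w_i\to w_i\in(0,\infty)$ in probability for each $i$.
\item[A4.] For some $K<\infty$, $\overline y_{U_i}\le\overline y_{U_j}+Kn^{-1/2}$ whenever $i\preceq j$.
\end{itemize}
Assumption A1 is used only to pass to a normal limit. Assumption A2 follows by linearization from the design conditions of OMO when the scaled covariance has a nonsingular limit. Assumption A3 covers both choices of weights above. Assumption A4 follows from their conditions $\bs{A\mu}\ge\bs0$ and $\overline{\bs y}_U-\bs\mu=O(N^{-1/2})$. It also lets the gaps between means shrink at any rate.

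We call the weights \textsl{matched} if $\bs{\Sigma W}$ is a multiple of the identity. Precision weights are matched whenever $\bs\Sigma$ is diagonal. This is the case under simple random sampling, Poisson sampling, and any design that samples the domains independently. Population shares are matched under simple random sampling with equal domain variances.

\subsection{Main results}

The first two theorems are not asymptotic. Let $\bs Y\sim\mathcal N(\bs\mu,\bs\Sigma)$ with $\bs\Sigma$ positive definite. Define $\hat{\bs\theta}$, $H^\pm$, $V^\pm$ and $b^\pm$ by \eqref{eq:fit}, \eqref{eq:half} and \eqref{eq:bias}, using $\bs Y,w_i,\bs\Sigma,\bs\mu$ in place of $\tilde{\bs y}_s,\widehat w_i,\widehat{\bs\Sigma},\overline{\bs y}_U$. Put
\[
T^-=\frac{\hat\theta_d-\mu_d-b^-}{\sqrt{V^-}},\qquad
T^+=\frac{\mu_d-b^+-\hat\theta_d}{\sqrt{V^+}}.
\]
Write $\chi_k$ for the square root of a chi-square variable with $k$ degrees of freedom.

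\begin{theorem}\label{th:sharp}
Suppose the weights are matched. For every finite partial order, every $\bs\mu\in\mathbb R^D$ and every $t\ge0$,
\begin{equation}\label{eq:sharp}
P(T^\pm>t)\le P(\chi_{\omega^\pm+1}>t)\,P(T^\pm>0).
\end{equation}
For each $\omega\ge1$ there is a sequence of partial orders and matched weights, with $\omega^-=\omega$, $\omega^+=0$ and $\bs\mu=\bs0$, along which $T^-$ converges in law to $\chi_{\omega+1}$. For $\omega=1$ these orders are simple orders.
\end{theorem}

The events $T^->0$ and $T^+>0$ are disjoint. The last factor in \eqref{eq:sharp} therefore removes the need to divide the error level between the two sides:
\[
P\{\max(T^-,T^+)>t\}\le P(\chi_{\omega+1}>t),\qquad \omega=\max(\omega^-,\omega^+).
\]
For a simple order the right side is $e^{-t^2/2}$, and no smaller function of $t$ is valid for all simple orders and variances.

The second theorem allows any covariance and any weights. Let
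\[
\rho=\frac{\max_i\sum_j|\Sigma_{ij}|w_j}{\text{smallest eigenvalue of }\bs{\Sigma W}}\ \ge1,
\]
which equals $1$ for matched weights.

\begin{theorem}\label{th:general}
For every finite partial order, all $\bs\mu$, $\bs\Sigma$, $\bs W$, and every $t\ge0$,
\[
P(T^\pm>t)\le 7\cdot3^{\max(\omega^\pm,1)}e^{-t^2/(4\rho)}\,P(T^\pm>0).
\]
\end{theorem}

For bounded $\rho$ this gives a squared critical value of order $\omega+\log(1/\alpha)$ at level $\alpha\le1/2$, whatever the number of domains. By Theorem \ref{th:sharp} that order cannot be reduced.

We now return to surveys. As in moment selection (Andrews and Soares, 2010), domains far from the target may be left out when the width is counted. Choose $\epsilon_n\in(0,\infty]$ with $\sqrt n\,\epsilon_n\to\infty$, and let $\widehat\omega^\pm$ be the width of
\[
\{i\in Q^\pm\setminus\{d\}:|\tilde y_{s_i}-\tilde y_{s_d}|\le\epsilon_n\}.
\]
The choice $\epsilon_n=\infty$ requires no tuning. Let $\widehat\rho$ be the plug-in estimator of $\rho$. The next theorem is our replacement for Theorem 3 of OMO under partial orders.

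\begin{theorem}\label{th:design}
Assume A1--A4 and let $0<\alpha<1$. If $\widehat\omega^-=\widehat\omega^+=0$, put $c^\pm=z_{1-\alpha/2}$. Otherwise use one of the following rules:
\begin{itemize}
\item[(a)] for matched weights, $c^\pm$ is the $1-\alpha$ quantile of $\chi_{\widehat\omega^\pm+1}$;
\item[(b)] for any weights and design, $c^\pm=2\{\widehat\rho\,\log(7\cdot3^{\max(\widehat\omega^\pm,1)}/\alpha)\}^{1/2}$.
\end{itemize}
Then
\begin{equation}\label{eq:cover}
\liminf_{n\to\infty}P\Big(-c^+\sqrt{\widehat V^+}-b^+\le\tilde\theta_{s_d}-\overline y_{U_d}\le c^-\sqrt{\widehat V^-}+b^-\Big)\ge1-\alpha.
\end{equation}
Suppose in addition that $\epsilon_n\to0$ and $\overline{\bs y}_U\to\bs\mu$, with $\mu_i<\mu_j$ whenever $i\prec j$. Then \eqref{eq:ci} equals the Wald interval of OMO with probability tending to one, and its coverage tends to $1-\alpha$.
\end{theorem}

The explicit terms $b^\pm$ take the place of the unspecified bias $B$. If the population satisfies the order, they vanish and \eqref{eq:ci} has asymptotic level $1-\alpha$. The coverage is uniform over any class of ordered populations and designs in which every sequence has a subsequence satisfying A1--A3.

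\section{Performance of the intervals}

Table 1 lists the critical values of rule (a). With precision weights, one side of \eqref{eq:ci} is shorter than the same side of the direct interval when $w(H^\pm)/w_d$ exceeds $(c^\pm/z_{1-\alpha/2})^2$. Under a simple order, one pooled neighbor of equal precision on that side is enough. If nothing is pooled and $\widehat\omega^\pm=1$, the interval is about 25\% longer than the direct one.

\begin{table}[ht]
\centering
\begin{tabular}{l|ccccc}
Width & 0&1&2&3&4\\ \hline
Critical value $c$ & 1.96&2.45&2.80&3.08&3.33\\
$(c/z_{0.975})^2$ & 1&1.56&2.03&2.47&2.88
\end{tabular}
\caption{Critical values for 95\% intervals with matched weights.}
\end{table}

The doubly monotone $6\times4$ table used by OMO has width $4$. With matched weights the value $3.33$ is thus sufficient in every cell, and remains so for a $D_1\times4$ table with any $D_1$. Scheff\'e's value for $24$ domains is $6.03$.

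The gain over intervals of fixed length can be arbitrarily large. Take a simple order with independent normal estimates, equal means and common variance $\sigma^2$. The pooled block sizes are distributed as the cycle lengths of a uniform random permutation (see Abramson, Pitman, Ross and Uribe Bravo, 2011). The expected number of blocks of size $k$ is therefore $1/k$. The intervals in such a block have total length $2c\sigma\sum_{j\le k}j^{-1/2}\le4c\sigma\sqrt k$. Hence the expected length, averaged over domains, is at most $8c\sigma/\sqrt D$. The direct interval and the interval based on Kelly's theorem have length $2z_{1-\alpha/2}\sigma$ for every $D$.

\section{Conclusions}

With one-sided standard errors, the order-constrained estimator supports uniformly valid inference, and the critical value is governed by the width of the order. Three limitations remain. The constants are sharp only for matched weights, and sharpness refers to the class of all orders of a given width. The design-based theorem keeps $D$ fixed, although the two normal bounds do not involve $D$. Finally, the proofs use the lattice of upper sets, so they do not cover constraints such as convexity that are not partial orders.

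\appendix
\section{Appendix}

We prove three lemmas and then the theorems. Reversing the order and the signs interchanges $T^-$ and $T^+$, so in the normal model we treat only $T^-$. Write $Q,H,\omega$ for $Q^-,H^-,\omega^-$. After subtracting $\mu_d+b^-$ from all coordinates, we have $\mu_i\le0$ on $Q$ and $T^-=\hat\theta_d/\sqrt{V^-}$.

Let $\mathcal S$ be the family of nonempty upper sets of the ordered set $Q$. All of them contain $d$, so $\mathcal S$ is closed under unions and intersections. Put $Z(S)=\sum_{i\in S}w_i(Y_i-\mu_i)$. A set function $h$ is \textsl{submodular} if $h(S\cup S')+h(S\cap S')\le h(S)+h(S')$.

Let $\mathcal M$ be the class of finite functions on $(0,\infty)$ of the form
\[
\lambda\mapsto\int_{[0,\infty)}e^{-\lambda^2x/2}\,\sigma(dx),\qquad \sigma\text{ a nonnegative measure}.
\]
By Bernstein's theorem these are the completely monotone functions of $\lambda^2$. The measure $\sigma$ is unique, and $\mathcal M$ is closed under sums, products and finite pointwise limits (Schilling, Song and Vondra\v cek, 2012, Ch.~1). The class contains $1/\lambda$. For $a\ge0$ it also contains $e^{-a\lambda}$ and $1/\cosh(a\lambda)$, which are the Laplace transforms of Brownian hitting and exit times.

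\begin{lemma}\label{lem:rep}
There are numbers $h_\nu(S)$, for $S\in\mathcal S$ and $\nu\in\mathbb R$, that depend on $\bs Y$ only through its coordinates outside $Q$ and satisfy the following.
\begin{itemize}
\item[(i)] In $S$, they are nonnegative, nondecreasing and submodular.
\item[(ii)] In $\nu$, they are continuous, piecewise linear and nondecreasing.
\item[(iii)] Let $F_{\lambda,\nu}(S)=Z(S)-\lambda w(S)-h_\nu(S)$. Then $\hat\theta_d$ is the zero of the strictly decreasing function $\lambda\mapsto\max_{S\in\mathcal S}F_{\lambda,\lambda}(S)$, and $H$ attains the maximum there.
\end{itemize}
Moreover, for each $\bs W$ and Lebesgue-almost every $\bs Y$, the set $H$ is constant near $(\bs Y,\bs W)$.
\end{lemma}

\begin{proof}
Let $f_\nu(R)=\sum_{i\in R}w_i(Y_i-\nu)$. For $S\in\mathcal S\cup\{\emptyset\}$, call $R\subseteq Q^c$ admissible for $S$ if $S\cup R$ is an upper set of the whole order. The set $Q^c$ is always admissible. Let $M_\nu(S)$ be the maximum of $f_\nu(R)$ over admissible $R$, and define
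\[
h_\nu(S)=M_\nu(\emptyset)-M_\nu(S)-\sum_{i\in S}w_i\mu_i.
\]
Enlarging $S$ shrinks the admissible family. If $R,R'$ are admissible for $S,S'$, then $R\cup R'$ and $R\cap R'$ are admissible for $S\cup S'$ and $S\cap S'$. Since $\mu_i\le0$ on $Q$, these facts give (i).

For (ii), only monotonicity needs proof. Let $\nu<\nu'$, let $R_0$ attain $M_\nu(\emptyset)$, and let $R_1$ attain $M_{\nu'}(S)$. Then
\[
M_\nu(S)+M_{\nu'}(\emptyset)\ge f_\nu(R_0\cup R_1)+f_{\nu'}(R_0\cap R_1)
=M_\nu(\emptyset)+M_{\nu'}(S)+(\nu'-\nu)w(R_1\setminus R_0),
\]
so $h_{\nu'}(S)\ge h_\nu(S)$.

For an upper set $C$ of the whole order, $\hat{\bs\theta}+\varepsilon\bs1_C$ is feasible when $\varepsilon>0$. Hence $\sum_{i\in C}w_i(Y_i-\hat\theta_i)\le0$. Equality holds for $C=\{i:\hat\theta_i>\nu\}$ and $C=\{i:\hat\theta_i\ge\nu\}$, since small negative $\varepsilon$ is then also feasible. Thus $f_\nu(C)\le\sum_iw_i(\hat\theta_i-\nu)_+$, with equality for these two sets. Take $\nu=\hat\theta_d$. The first set misses $Q$, and the second meets $Q$ in $H$. Therefore $f_\nu(S)+M_\nu(S)\le M_\nu(\emptyset)$ for all $S\in\mathcal S$, with equality at $H$. This is (iii).

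Finally, suppose two sets $S,S'$ attain the maximum in (iii), with $i\in S\setminus S'$. The equation $F_{\lambda,\lambda}(S')=0$ determines $\lambda$ from the coordinates other than $Y_i$. The equation $F_{\lambda,\lambda}(S)=0$ then determines $Y_i$. So the maximizer is unique outside a null set, and by continuity it is then locally constant.
\end{proof}

The width enters through the next lemma. Its proof combines a last-exit decomposition, in the spirit of Williams (1974), with the closure of tight sets that underlies the greedy algorithm of Edmonds (1970).

\begin{lemma}\label{lem:paths}
Let a finite partially ordered set be the union of disjoint, possibly empty, chains $C_1,\dots,C_\omega$. Let $Z_i\sim\mathcal N(0,w_i)$ be independent, and write $Z(R)=\sum_{i\in R}Z_i$. Let $h\ge0$ be submodular on the upper sets, with $h(\emptyset)=0$. Define
\[
q(\lambda)=P\{Z(R)\le\lambda w(R)+h(R)\text{ for every upper set }R\}.
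\]
Then $\lambda^{-\omega}q(\lambda)\in\mathcal M$.
\end{lemma}

\begin{proof}
The case $\omega=0$ is trivial. The probability $q(\lambda)$ is continuous in the weights and in $h$. The allowed functions $h$ form a rational polyhedral cone, in which rational points are dense. We may therefore assume that the weights and $h$ are rational. Let $m$ tend to infinity through multiples of a common denominator.

\emph{Step 1: random walks.} An upper set meets each chain in a top segment. Encode $R$ by the integer vector $v$ with $v_c=m^2w(R\cap C_c)$, and put $h_m(v)=mh(R)$. The set $\mathcal L$ of these vectors contains $0$ and is closed under coordinatewise maxima and minima. Let $a=\lambda/m$. Let $X_1,\dots,X_\omega$ be independent walks from $0$ with steps $\pm1$ of probabilities $e^{\pm a}/(2\cosh a)$, and define
\[
\mathcal E_m=\Big\{\sum_cX_c(v_c)+h_m(v)\ge0\text{ for all }v\in\mathcal L\Big\}.
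\]
The central limit theorem gives $P(\mathcal E_m)\to q(\lambda)$.

Call $\ell$ a \textsl{cut time} of $X_c$ if $X_c(u)\ge X_c(\ell)$ for all $u\ge\ell$. Almost surely each walk tends to $+\infty$, and so has infinitely many cut times. The first is the first time the walk attains its minimum. The cut time after $\ell$ is the first return to level $X_c(\ell)$ if there is one. Otherwise it is $\ell+1$, one level higher.

\emph{Step 2: a procedure that decides $\mathcal E_m$.} Given cut times $\ell_1,\dots,\ell_\omega$, put
\[
y=\sum_cX_c(\ell_c),\qquad
r(v)=\sum_c\{X_c(v_c\wedge\ell_c)-X_c(\ell_c)\}+h_m(v).
\]
The function $r$ is integer valued and submodular on $\mathcal L$, and $r(0)=-y$. Start from the first cut times, where $r\ge0$. Call $c$ \textsl{free} if $r(v)\ge1$ for all $v\in\mathcal L$ with $v_c\le\ell_c$. Repeat the following step. If $y=0$, stop with success. If $y<0$ and no index is free, stop with failure. Otherwise take the smallest free $c$ and advance $\ell_c$ to the next cut time.

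An advance preserves $r\ge0$. Indeed, if $v_c\le\ell_c$, then $r(v)$ was at least $1$ and falls by at most $1$. If $v_c>\ell_c$, the $c$th term of $r(v)$ was zero and is nonnegative afterwards, by the description of consecutive cut times. In particular $y\le0$ throughout. Since the walks tend to $+\infty$, the procedure stops.

On success, $X_c(v_c)\ge X_c(v_c\wedge\ell_c)$ gives $\sum_cX_c(v_c)+h_m(v)\ge r(v)+y\ge0$ for all $v$. So $\mathcal E_m$ occurs. On failure, each $c$ has a zero $v^{(c)}$ of $r$ with $v^{(c)}_c\le\ell_c$. The zeros of a nonnegative submodular function are closed under minima. Hence $v^*=\bigwedge_cv^{(c)}$ is a zero with $v^*_c\le\ell_c$ for all $c$. Then $\sum_cX_c(v_c^*)+h_m(v^*)=y<0$, and $\mathcal E_m$ does not occur.

\emph{Step 3: summing over paths.} For a tuple $\pi=(\pi_1,\dots,\pi_\omega)$ of finite paths, let $[\pi]$ be the event that each $X_c$ begins with $\pi_c$ and has a cut time at its end. On $[\pi]$, all earlier cut times are determined by $\pi$. So if the procedure succeeds with initial segments $\pi$ for one realization, it does so throughout $[\pi]$. Up to a null set, $\mathcal E_m$ is thus a disjoint union of events $[\pi]$, over a countable family that does not depend on $\lambda$.

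Each tuple in this family has equally many upward and downward steps in total, because $y=0$. A walk never falls below its starting level with probability $1-e^{-2a}$. Writing $|\pi|$ for the total number of steps, we obtain
\[
P(\mathcal E_m)=(1-e^{-2\lambda/m})^\omega\sum_\pi\{2\cosh(\lambda/m)\}^{-|\pi|}.
\]
Hence $P(\mathcal E_m)/\{m(1-e^{-2\lambda/m})/2\}^\omega$ belongs to $\mathcal M$. Its limit is $\lambda^{-\omega}q(\lambda)$.
\end{proof}

\begin{lemma}\label{lem:density}
Let $\bs\Sigma=\bs W^{-1}$, and condition on the coordinates outside $Q$. For $S\in\mathcal S$, let $g_S(\lambda,\nu)$ be the density of $Z(S)$ at $\lambda w(S)+h_\nu(S)$, multiplied by
\[
P\{F_{\lambda,\nu}(S')\le0\text{ for all }S'\in\mathcal S\mid F_{\lambda,\nu}(S)=0\}.
\]
Then $g_S$ is continuous, and $\lambda^{-\omega}e^{\lambda^2w(S)/2}g_S(\lambda,\nu)\in\mathcal M$ for each $\nu$.
\end{lemma}

\begin{proof}
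Given $Z(S)$, each $Z(S')$ with $S'\ne S$ is a nondegenerate normal variable. This gives continuity. Write $F=F_{\lambda,\nu}$ and condition on $F(S)=0$. By Lemma \ref{lem:rep}(i),
\[
F(S')\le F(S'\cap S)+F(S'\cup S).
\]
It is therefore enough to impose $F(S')\le0$ on subsets and supersets of $S$.

For $S'\subseteq S$ the condition is
\[
Z(S')-\frac{w(S')}{w(S)}Z(S)\le h_\nu(S')-\frac{w(S')}{w(S)}h_\nu(S).
\]
The left sides are jointly independent of $Z(S)$. These conditions thus have a probability $\beta$ that does not depend on $\lambda$.

The supersets are the sets $S\cup R$, where $R$ is an upper set of $Q\setminus S$. Their conditions are
\[
Z(R)\le\lambda w(R)+h_\nu(S\cup R)-h_\nu(S),
\]
and involve no coordinate in $S$. The set $Q\setminus S$ omits $d$, so it is a union of $\omega$ chains. By Lemmas \ref{lem:rep}(i) and \ref{lem:paths}, the probability $q(\lambda)$ of these conditions satisfies $\lambda^{-\omega}q(\lambda)\in\mathcal M$. Finally,
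\begin{equation}\label{eq:factor}
g_S(\lambda,\nu)=\frac{\beta\,e^{-h_\nu(S)^2/(2w(S))}}{\sqrt{2\pi w(S)}}\;
e^{-\lambda^2w(S)/2}\,e^{-\lambda h_\nu(S)}\,q(\lambda),
\end{equation}
and $e^{-\lambda h_\nu(S)}\in\mathcal M$ because $h_\nu(S)\ge0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:sharp}]
Rescale the weights so that $\bs\Sigma=\bs W^{-1}$. Then $T^-=\hat\theta_d\sqrt{w(H)}$. We prove \eqref{eq:sharp} conditionally on the coordinates outside $Q$, which is sufficient. The idea is to construct a function $\Psi_t(\lambda,\nu)$ whose decrease along the diagonal $\lambda=\nu$ bounds $P(T^->t)$.

\emph{Step 1: definition of $\Psi_t$.} Let $G(\lambda,\nu)=P\{\max_SF_{\lambda,\nu}(S)>0\}$. Lemma \ref{lem:rep}(iii) gives $G(0,0)=P(T^->0)$. The joint distribution function of $(Z(S))_{S\in\mathcal S}$ has continuous partial derivatives, since no two of these variables are proportional. At the point $(\lambda w(S)+h_\nu(S))_S$ the derivatives are the $g_S(\lambda,\nu)$. Write $\dot h_u(S)\ge0$ for the derivative of $h_u(S)$ in $u$. For $\nu<\nu'$, the chain rule gives
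\begin{gather}
G(\lambda,\nu)=\sum_Sw(S)\int_\lambda^\infty g_S(u,\nu)\,du,\label{eq:G1}\\
G(\lambda,\nu)-G(\lambda,\nu')=\sum_SK_S(\lambda),\qquad
K_S(\lambda)=\int_\nu^{\nu'}\dot h_u(S)g_S(\lambda,u)\,du.\label{eq:G2}
\end{gather}
By Lemma \ref{lem:density}, $g_S(u,\nu)=u^\omega\int e^{-u^2x/2}\sigma_{S,\nu}(dx)$ for $u>0$, where $\sigma_{S,\nu}$ is a measure on $[w(S),\infty)$. Put $\sigma_\nu=\sum_Sw(S)\sigma_{S,\nu}$. For $\lambda\ge0$ define
\[
\Psi_t(\lambda,\nu)=\int\!\!\int_\lambda^\infty1_{u^2x>t^2}\;u^\omega e^{-u^2x/2}\,du\,\sigma_\nu(dx).
\]
By \eqref{eq:G1}, $0\le\Psi_t\le\Psi_0=G$. When $\lambda=0$, the inner integral is $P(\chi_{\omega+1}>t)$ times its value at $t=0$. Therefore
\begin{equation}\label{eq:start}
\Psi_t(0,0)=P(\chi_{\omega+1}>t)\,P(T^->0).
\end{equation}

\emph{Step 2: decrease in $\lambda$.} Since $\sigma_{S,\nu}$ is carried by $[w(S),\infty)$, for $0\le\lambda<\lambda'$ we have
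\begin{equation}\label{eq:hor}
\Psi_t(\lambda,\nu)-\Psi_t(\lambda',\nu)\ge\sum_S\int_\lambda^{\lambda'}1_{u^2w(S)>t^2}\;w(S)g_S(u,\nu)\,du.
\end{equation}

\emph{Step 3: decrease in $\nu$.} For $\lambda>0$, the substitution $v=u^2x/\lambda^2$ gives
\begin{equation}\label{eq:lap}
\Psi_t(\lambda,\nu)=\lambda^{\omega+1}\int1_{\lambda^2v>t^2}\;e^{-\lambda^2v/2}\,\Gamma_\nu(dv),
\end{equation}
where
\[
\Gamma_\nu(dv)=\tfrac12v^{(\omega-1)/2}\Big\{\int_{x<v}x^{-(\omega+1)/2}\sigma_\nu(dx)\Big\}dv
\]
depends on neither $t$ nor $\lambda$. Approximate $K_S$ by Riemann sums. Lemma \ref{lem:density} and $1/\lambda\in\mathcal M$ show that $\lambda^{-\omega-1}e^{\lambda^2w(S)/2}K_S(\lambda)\in\mathcal M$. Thus
\[
K_S(\lambda)=\lambda^{\omega+1}\int e^{-\lambda^2v/2}\,\gamma_S(dv)
\]
for a nonnegative measure $\gamma_S$ on $[w(S),\infty)$. Compare \eqref{eq:G2} with \eqref{eq:lap} at $t=0$. Uniqueness of Laplace transforms gives $\Gamma_\nu=\Gamma_{\nu'}+\sum_S\gamma_S$. Inserting this in \eqref{eq:lap} for general $t$ yields
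\begin{equation}\label{eq:ver}
\Psi_t(\lambda,\nu)-\Psi_t(\lambda,\nu')\ge\sum_S1_{\lambda^2w(S)>t^2}\int_\nu^{\nu'}\dot h_u(S)g_S(\lambda,u)\,du.
\end{equation}

\emph{Step 4: the diagonal.} Add \eqref{eq:hor} and \eqref{eq:ver} along the staircase
\[
(0,0),\ (\varepsilon,0),\ (\varepsilon,\varepsilon),\ (2\varepsilon,\varepsilon),\ (2\varepsilon,2\varepsilon),\ \dots
\]
and use $\Psi_t\ge0$. As $\varepsilon\to0$, Fatou's lemma and the continuity of $g_S$ give
\[
\Psi_t(0,0)\ge\sum_S\int_{t/\sqrt{w(S)}}^\infty\{w(S)+\dot h_u(S)\}\,g_S(u,u)\,du.
\]
Change variables to $z=uw(S)+h_u(S)$. The term for $S$ is then the probability that the zero $u$ of $F_{u,u}(S)$ exceeds $t/\sqrt{w(S)}$ and satisfies $F_{u,u}(S')\le0$ for all $S'$. By Lemma \ref{lem:rep}(iii), this event contains $\{H=S,\ T^->t\}$. Summing over $S$ and using \eqref{eq:start} proves \eqref{eq:sharp}.

\emph{Step 5: sharpness.} Place $d$ above $\omega$ mutually incomparable chains of equal length. Let $w_d=1$, give every other domain weight $\varepsilon$, and take $\bs\mu=\bs0$ and $\bs\Sigma=\bs W^{-1}$. Then $h_\nu=0$, so $\hat\theta_d=\max_SZ(S)/w(S)$, with maximizer $H$.

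Consider infinite chains, keeping $S$ finite. Almost surely $Z(S)/w(S)$ is positive for some $S$ and tends to $0$ as $w(S)\to\infty$. The maximum is thus positive and is attained at a unique set. All sufficiently long truncations give the same $T^-$, so it is enough to treat infinite chains.

Let $p(x)$ be the probability that a walk from $0$ with $\mathcal N(x,1)$ steps is never negative. The factorization \eqref{eq:factor} holds with $q(\lambda)=p(\lambda\sqrt\varepsilon)^\omega$. Given $H=S$, the density of $T^-$ is therefore proportional to
\begin{equation}\label{eq:limit}
t^\omega e^{-t^2/2}\Big\{\frac{p(at)}{at}\Big\}^\omega,\qquad t>0,\quad a=\sqrt{\varepsilon/w(S)}\le\sqrt\varepsilon.
\end{equation}
Lemma \ref{lem:paths}, applied to one chain of increasing length, shows that $p(x)/x$ is nonincreasing. It is also bounded. To see this, let $I\le0$ be the minimum of the walk, which is integrable for $x>0$, and let $X\sim\mathcal N(x,1)$ be independent of it. Since $I$ has the law of $\min(0,X+I)$,
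\[
x=\mathbb E(X+I)_+\ge p(x)\,\mathbb EX_+\ge p(x)/\sqrt{2\pi}.
\]
So $p(x)/x$ has a finite positive limit as $x\downarrow0$. By dominated convergence, the law \eqref{eq:limit} tends to that of $\chi_{\omega+1}$ as $\varepsilon\to0$, uniformly in $S$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:general}]
Rescale the weights so that $\max_i\sum_j|\Sigma_{ij}|w_j=1$. The eigenvalues of $\bs{\Sigma W}$ then lie in $[1/\rho,1]$. Hence $\bs W^{-1}-\bs\Sigma$ is positive semidefinite, and
\begin{equation}\label{eq:Trho}
(T^-)^2\le\rho\,w(H)\hat\theta_d^2.
\end{equation}
Let $\bs\xi=\bs Y-\bs\mu$, and add independent centered normal noise to obtain $\bs\xi'\sim\mathcal N(\bs0,\bs W^{-1})$. Then $\mathbb E(\bs\xi'\mid\bs\xi)=\bs\xi$, and $\bs\xi=\bs{\Sigma W\xi}'+\bs\zeta$ with $\bs\zeta$ independent of $\bs\xi'$.

Partition $Q$ into $k=\max(\omega,1)$ chains, each listed from the top. Fix $\delta>0$. Let $L_{c,j}$ be the product of $\exp(\delta w_i\xi_i'-\delta^2w_i/2)$ over the first $j$ members of chain $c$. These are independent martingales with $L_{c,0}=1$. Let $L_c^*=\max_jL_{c,j}$. Let $\tau_c(x)$ be the first $j$ with $L_{c,j}\ge x$, or the length of the chain if there is none. As in Dawid et al.\ (2011), we bound a function of the maximum by a mixture of stopped martingales:
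\begin{equation}\label{eq:mix}
(L_c^*)^{2/3}=1+\frac23\int_1^\infty x^{-1/3}1_{L_c^*\ge x}\,dx
\le L_{c,\tau_c(1)}+\frac23\int_1^\infty x^{-4/3}L_{c,\tau_c(x)}\,dx.
\end{equation}
The mixture has total mass $3$.

Fix $x_1,\dots,x_k\ge1$. Let $v_i=\delta$ if $i$ is among the first $\tau_c(x_c)$ members of some chain $c$, and $v_i=0$ otherwise. Each $v_i$ is determined by the earlier members of its chain. Under the probability with density $\prod_cL_{c,\tau_c(x_c)}$, the pair $(\bs\xi'-\bs v,\bs\zeta)$ therefore has the original law of $(\bs\xi',\bs\zeta)$. So $\bs Y-\bs{\Sigma Wv}$ has the original law of $\bs Y$. Since $\|\bs{\Sigma Wv}\|_\infty\le\delta$, the fits to these two vectors differ by at most $\delta$. With $B_\delta=\{3\delta/2\le\hat\theta_d\le2\delta\}$, we get
\begin{equation}\label{eq:shift}
\mathbb E\Big[1_{B_\delta}\prod_cL_{c,\tau_c(x_c)}\Big]\le P(\delta/2\le\hat\theta_d\le3\delta).
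\end{equation}

Lemma \ref{lem:rep} gives $Z(H)\ge\hat\theta_dw(H)$. On $B_\delta$ it follows that
\[
\delta Z(H)-\delta^2w(H)/2\ge\tfrac38w(H)\hat\theta_d^2.
\]
The set $H$ is a function of $\bs\xi$ and meets each chain in a top segment. By Jensen's inequality, $\exp\{w(H)\hat\theta_d^2/4\}\le\mathbb E[\prod_c(L_c^*)^{2/3}\mid\bs\xi]$ on $B_\delta$. Together with \eqref{eq:mix} and \eqref{eq:shift}, this gives
\[
\mathbb E\big[e^{w(H)\hat\theta_d^2/4}\,1_{B_\delta}\big]\le3^kP(\delta/2\le\hat\theta_d\le3\delta).
\]
Integrating over $\delta>0$ with respect to $d\delta/\delta$ yields
\[
\log(4/3)\;\mathbb E\big[e^{w(H)\hat\theta_d^2/4}\,1_{\hat\theta_d>0}\big]\le3^k\log6\;P(\hat\theta_d>0).
\]
Since $\log6/\log(4/3)<7$, the result follows from \eqref{eq:Trho} and Markov's inequality.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:design}]
It is enough to prove \eqref{eq:cover} along subsequences on which $\sqrt n(\overline y_{U_i}-\overline y_{U_d})\to\eta_i\in[-\infty,\infty]$ for every $i$. Let $I_-$, $I_0$ and $I_+$ be the sets where $\eta_i$ is $-\infty$, finite and $+\infty$. Then $d\in I_0$. By A4, $i\preceq j$ implies $\eta_i\le\eta_j+K$, so the class of $i$ is no higher than that of $j$.

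Put $x_i=\sqrt n(\tilde y_{s_i}-\overline y_{U_d})$. The fit to $\bs x$ has coordinates $\sqrt n(\tilde\theta_{s_i}-\overline y_{U_d})$. With probability tending to one, all $x_i$ on $I_-$ are strictly below those on $I_0$, which are strictly below those on $I_+$. Separate fits on the three classes stay within the ranges of their data. They are then jointly feasible, and so form the full fit. On this event $\tilde\theta_{s_d}$ and $H^\pm$ can be computed from $I_0$ alone.

Consider the normal model on $I_0$ with the induced order, means $\eta_i$, and the corresponding submatrices of $\bs\Sigma$ and $\bs W$. Denote its widths by $\omega_0^\pm$ and its statistics by $T_0^\pm$. Its weights are matched if the original weights are, and its value of $\rho$ is no larger than the original one. The numbers $\sqrt n\,b^\pm$ converge to its violations \eqref{eq:bias}. By A2, A3, the last statement of Lemma \ref{lem:rep} and the continuous mapping theorem,
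\[
\left(\frac{\tilde\theta_{s_d}-\overline y_{U_d}-b^-}{\sqrt{\widehat V^-}},\
\frac{\overline y_{U_d}-b^+-\tilde\theta_{s_d}}{\sqrt{\widehat V^+}}\right)\to(T_0^-,T_0^+)\quad\text{in law}.
\]
Also $\widehat\rho\to\rho$ in probability. Since $\sqrt n\,\epsilon_n\to\infty$, we have $\widehat\omega^\pm\ge\omega_0^\pm$ with probability tending to one.

If $\omega_0^-=\omega_0^+=0$, then $T_0^-=-T_0^+$ is standard normal. All the critical values are at least $z_{1-\alpha/2}$, so \eqref{eq:cover} holds. Otherwise $c^\pm\ge c_0^\pm-o_p(1)$, where $c_0^\pm$ is given by rule (a) or (b) with $\omega_0^\pm$ and $\rho$. The bounds in Theorems \ref{th:sharp} and \ref{th:general} are continuous in $t$, so for $t>0$ they also bound $P(T_0^\pm\ge t)$. By the portmanteau theorem, the upper limit of the probability of noncoverage is at most
\[
P(T_0^-\ge c_0^-)+P(T_0^+\ge c_0^+)\le\alpha\{P(T_0^->0)+P(T_0^+>0)\}\le\alpha.
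\]

Under the additional conditions, $\tilde{\bs y}_s$ is strictly ordered and $\widehat\omega^\pm=0$ with probability tending to one. On that event $\tilde\theta_{s_d}=\tilde y_{s_d}$, $H^\pm=\{d\}$ and $\widehat V^\pm=\widehat\Sigma_{dd}$. Both \eqref{eq:ci} and the interval of OMO then equal the direct Wald interval, whose coverage tends to $1-\alpha$ by A2.
\end{proof}

\end{document}
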